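# A short proof that forward looking agents with finite memory and bounded likelihood ratios fail to learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents decide, one after another, about a binary state of the world. They receive conditionally independent and identically distributed private signals with bounded likelihood ratios. Each sees the last $K$ decisions and maximizes the discounted sum of the probabilities that she and her successors are correct. A theorem of Drakopoulos, Ozdaglar and Tsitsiklis says that, for every finite $K$ and every discount factor $\delta<1$, decisions do not converge to the state in probability in any equilibrium.

We derive this theorem from one inequality, obtained by comparing an agent's decision with the decision she would make on a freshly drawn signal. The proof needs no threshold description of best responses, no analysis of how successors react to a decision, and no earlier result on learning. A separate section gives short proofs of the three accompanying results on rules chosen by a designer.

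## 1 Introduction

### 1.1 Problem motivation

Consider customers who each try a product, read the latest few reviews, and post a verdict. Together they know enough to determine its quality. Yet a customer who only wants her own verdict to be right will ignore her experience once the reviews are convincing enough, and her information is then lost.

One might expect concern for later readers to repair this. A designer who may prescribe randomized rules can indeed make the probability of a wrong verdict tend to zero, provided that two reviews are visible. The main theorem of Drakopoulos's thesis [6, Theorem 4], published with Ozdaglar and Tsitsiklis [7, Theorem 4], shows that discounted altruism cannot achieve this when signals have bounded strength. Our aim is to prove that theorem as directly as possible.

### 1.2 Contributions

(i) We prove the theorem at full strength: for all signal structures with bounded likelihood ratios, all $K\ge1$, all $\delta\in[0,1)$, and all Perfect Bayesian Equilibria, pure or mixed. The whole argument is Lemma 1 and the proof of Theorem 1.

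The outer plan comes from [6]. If late agents are accurate, they never break a run of ones, so a wrong run can last forever. The difficulty lies in showing that they never break the run. The earlier proofs do this by estimating the payoff from continuing it. Our contribution is an averaging step that makes this estimate unnecessary.

(ii) We also give short proofs of the design benchmarks [6, Theorems 1–3]. Under bounded likelihood ratios, almost sure learning is impossible, and learning in probability is impossible when $K=1$. Randomized rules achieve learning in probability when $K\ge2$. None of these results is used in (i).

### 1.3 Related literature

#### 1.3.1 Statistics/engineering literature

Hypothesis testing with a time-varying finite memory goes back to Cover [5] and Koplowitz [9], whose tests wait for long runs of favorable signals. Cover also remarked that, with bounded likelihood ratios, a stored Bayes decision eventually becomes too reliable for one observation to overturn. Papastavrou and Athans [10] analyze this effect for sensors in tandem.

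#### 1.3.2 Economics literature

Incorrect herds among myopic agents were identified in [2, 3]. The role of bounded signals is studied in [11] for fully observed histories and in [1] for networks. Chen [4] corrects two results of [1]. He also gives a short impossibility proof that covers myopic agents who see their last $K$ predecessors. That proof uses the fact that sufficiently strong social odds dictate a myopic agent's action, which is not automatic for forward looking agents.

Smith, Sørensen and Tian [12] study discounted social welfare when the full history is visible, and find that cascades persist. Huang, Strack and Tamuz [8] bound the speed of learning of long-lived strategic agents by showing that very accurate neighbors would make them ignore their signals. Bounding an equilibrium payoff by the payoff from imitation is a standard device, used for example in [1, 8]. In our variant, an agent imitates her own behavior on another signal.

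The closest works are [6, 7], which we compare with our proof in Section 3.4.

### 1.4 Organization

Section 2 describes the model. Section 3 proves the main theorem, Section 4 treats the design benchmarks, and Section 5 concludes.

## 2 The model

### 2.1 Observation model

The state $\theta$ is uniform on $\{0,1\}$. We write $\mathbb P^j$ and $\mathbb E^j$ for probability and expectation given $\theta=j$. Under $\mathbb P^j$, the private signals $s_1,s_2,\dots$ are independent with law $F_j$ on a measurable space $S$. The laws $F_0$ and $F_1$ are distinct and mutually absolutely continuous, and $\lambda=dF_0/dF_1$.

Fix $K\ge1$. Agent $n$ sees $s_n$ and the vector
$$v_n=(x_{n-K},\dots,x_{n-1})$$
of recent decisions, with nonpositive indices omitted. She chooses $x_n=\sigma_n(v_n,s_n)\in\{0,1\}$, where $\sigma_n$ is measurable. The sequence $\sigma=(\sigma_n)$ is a *profile*.

This formulation includes randomized rules and mixed strategies. One appends to each signal an independent uniform random variable, which leaves $\lambda$ unchanged.

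### 2.2 Bounded likelihood ratios and modes of learning

**Definition 1.** The signals have *Bounded Likelihood Ratios* if $m\le\lambda\le M$ almost everywhere, for some constants $m>0$ and $M<\infty$.

**Definition 2.** A profile achieves *learning in probability* if $\mathbb P(x_n\ne\theta)\to0$. It achieves *almost sure learning* if $x_n\to\theta$ with probability one.

## 3 Forward looking agents

In this section we define the game, derive one inequality from the equilibrium condition, and deduce the main theorem.

### 3.1 Basic definitions

Fix $\delta\in[0,1)$. The payoff of agent $n$ is $1-L_n$, where her *loss* is
$$L_n=(1-\delta)\sum_{k\ge n}\delta^{k-n}\,\mathbf 1\{x_k\ne\theta\}\in[0,1].$$

Let $c_n^j(v,y)\in[0,1]$ be her expected loss in state $j$ if she sees $v$, chooses $y$, and her successors follow $\sigma$. This number does not depend on her signal, since all later decisions are functions of $v$, $y$ and the later signals.

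Given $v_n=v$ and $s_n=s$, Bayes' rule weights states 1 and 0 in the proportion $\mathbb P^1(v_n=v):\lambda(s)\mathbb P^0(v_n=v)$. Up to a positive factor that does not depend on $y$, her expected loss from choosing $y$ is therefore
$$\mathbb P^1(v_n=v)\,c_n^1(v,y)+\lambda(s)\,\mathbb P^0(v_n=v)\,c_n^0(v,y).\tag{1}$$

**Definition 3.** A profile is an *equilibrium* if $y=\sigma_n(v,s)$ minimizes (1) for every $n$, every $v$ with $\mathbb P(v_n=v)>0$, and almost every $s$.

Every Perfect Bayesian Equilibrium meets this condition. We assume nothing about tie breaking or about behavior after observations of probability zero.

### 3.2 A necessary condition for breaking a run

Let $e=(1,\dots,1)$, and for $n>K$ put
$$a_n=\mathbb P^1(v_n=e),\qquad b_n=\mathbb P^0(v_n=e).$$

An agent who answers $e$ with 0 could instead discard her signal, draw a new one from $F_1$, and apply her own rule to it. In state 1, this reproduces equilibrium play exactly. The lemma records that she does not gain by doing so.

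**Lemma 1.** *Suppose that $\lambda\le M$ almost everywhere and that $\sigma$ is an equilibrium. If $n>K$ and $\mathbb P(v_n=e,\ x_n=0)>0$, then*
$$(1-\delta)\,a_n\le\mathbb E^1[L_n]+Mb_n.\tag{2}$$

*Proof.* By hypothesis, there is a signal $s$ with $\lambda(s)\le M$ for which 0 minimizes (1) at $v=e$. The second term of (1) lies in $[0,Mb_n]$ for either action. Also $c_n^1(e,0)\ge1-\delta$, because choosing 0 in state 1 is itself an error. Hence, for both values of $y$,
$$(1-\delta)\,a_n\le a_n\,c_n^1(e,0)\le a_n\,c_n^1(e,y)+Mb_n.$$
Substitute $y=\sigma_n(e,t)$ and integrate over $t$ with respect to $F_1$. Under $\mathbb P^1$, the signal $s_n$ has law $F_1$ and is independent of $v_n$, so
$$a_n\int c_n^1\bigl(e,\sigma_n(e,t)\bigr)\,dF_1(t)=\mathbb E^1\bigl[L_n\mathbf 1\{v_n=e\}\bigr]\le\mathbb E^1[L_n].$$
This gives (2). ∎

### 3.3 No learning in probability

**Theorem 1.** *Assume Bounded Likelihood Ratios, and let $K\ge1$ and $\delta\in[0,1)$. Then no equilibrium achieves learning in probability. More precisely, with $\varepsilon=(1-\delta)/(K+M+1)$, every equilibrium satisfies at least one of the following:*

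*(i) $\mathbb P(x_n\ne\theta)\ge\varepsilon/2$ for infinitely many $n$;*

*(ii) $\mathbb P^0(x_n=1\text{ for all }n\ge N)>0$ for some $N$.*

*Proof.* Either alternative excludes learning in probability. Suppose that (i) fails. Then there is $N>K$ such that $\mathbb P^j(x_k\ne j)<\varepsilon$ for both states $j$ and all $k\ge N-K$.

Let $n\ge N$. The union bound gives $a_n>1-K\varepsilon$. Moreover, $b_n\le\mathbb P^0(x_{n-1}=1)\le\varepsilon$. Finally, $\mathbb E^1[L_n]\le\varepsilon$, since it is a weighted average of the numbers $\mathbb P^1(x_k\ne1)$ with $k\ge n$. Thus
$$(1-\delta)\,a_n>1-\delta-K\varepsilon=(M+1)\varepsilon\ge\mathbb E^1[L_n]+Mb_n.\tag{3}$$

By Lemma 1, every agent $n\ge N$ who sees $e$ almost surely chooses 1, and her successor then sees $e$ too. The probability in (ii) is therefore at least $b_N$.

By (3), $a_N>0$. The event $\{v_N=e\}$ depends on finitely many signals, whose joint laws in the two states have the same null sets. Hence $b_N>0$, and (ii) holds. ∎

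### 3.4 Discussion

The value of an action depends on the reactions of infinitely many successors, and the earlier proofs analyze those reactions.

The proof in [6, Chapter 5] uses ten lemmas. It describes best responses by thresholds and finds the limits of social beliefs, posterior beliefs and switching probabilities. It then solves recursive inequalities for continuation values, and determines the limiting position and orientation of the thresholds.

The journal proof [7, Section VII] is shorter and avoids thresholds. It still establishes the limits of beliefs and switching probabilities. It bounds the payoff from action 1 by following a run of ones over a growing horizon, and concludes through the separately proved impossibility of almost sure learning. (This outline of [7] is from memory and serves only for comparison.)

Lemma 1 never asks what happens after action 1. It uses only the average of the losses from the two actions under the equilibrium weights. That average is an equilibrium loss, so it is small as soon as late agents are accurate. This removes the belief limits, the switching probabilities and the continuation estimates. The closing step by absolute continuity follows [6].

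The proof uses only the upper bound on $\lambda$, together with mutual absolute continuity. The constant $m$ plays no role.

## 4 Designed decision rules

In this section profiles are arbitrary, with no equilibrium requirement. Under Bounded Likelihood Ratios, we fix $C\ge1$ such that $1/C\le\lambda\le C$ almost everywhere.

### 4.1 No almost sure learning

The following proof condenses the countability argument of [6, Theorem 1].

**Proposition 1.** *Under Bounded Likelihood Ratios, no profile achieves almost sure learning, for any $K$.*

*Proof.* Suppose that some profile does. Only countably many binary sequences are eventually 1, so one of them, $z$, satisfies $\mathbb P^1(x=z)>0$, where $x=(x_n)$.

Let $A_n$ be the set of signals on which agent $n$ chooses $z_n$ when her predecessors have followed $z$. Then $\mathbb P^j(x=z)=\prod_nF_j(A_n)$. This product is positive exactly when every factor is positive and $\sum_nF_j(S\setminus A_n)<\infty$. Since $F_1/C\le F_0\le CF_1$, these conditions do not depend on $j$. Thus $\mathbb P^0(x=z)>0$, a contradiction. ∎

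### 4.2 No learning in probability when K = 1

The next bound implies [6, Theorem 2]. It rests on the idea, found in [5, 10], that one bounded signal cannot improve a very reliable bit.

**Proposition 2.** *Under Bounded Likelihood Ratios and with $K=1$, every profile satisfies $\mathbb P(x_n\ne\theta)\ge1/(2C)$ for all $n$.*

*Proof.* Define
$$w_n=\sum_{z\in\{0,1\}}\min\{\mathbb P^0(x_n=z),\ \mathbb P^1(x_n=z)\}.$$
Since $w_n\le2\,\mathbb P(x_n\ne\theta)$, it suffices to show by induction that $w_n\ge1/C$. Regard agent 1 as seeing a constant $x_0$, so that $w_0=1$.

Let $y$ be a value of $x_{n-1}$ that is at least as likely in state 1 as in state 0. Put $p=\mathbb P^0(x_{n-1}=y)$ and $q=\mathbb P^1(x_{n-1}\ne y)$. Then $p+q=w_{n-1}\in[1/C,1]$.

The decision $x_n$ is a function of $(x_{n-1},s_n)$. On each of its two level sets, the smaller of the two probabilities is at least the integral of the smaller density. Hence
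$$
\begin{aligned}
w_n&\ge\int\min\{p\lambda,\ 1-q\}\,dF_1+\int\min\{(1-p)\lambda,\ q\}\,dF_1\\
&\ge\min\Bigl\{p,\frac{1-q}{C}\Bigr\}+\min\Bigl\{\frac{1-p}{C},q\Bigr\}.
\end{aligned}
$$
The last sum equals one of
$$p+q,\qquad p+\frac{1-p}{C},\qquad q+\frac{1-q}{C},\qquad \frac{2-p-q}{C},$$
and each of these is at least $1/C$. ∎

### 4.3 Learning in probability when K ≥ 2

The blocks below use the alternating, randomly started run tests of [6, Theorem 3], which build on [5, 9]. We simplify the schedule on which the tests are run.

**Proposition 3.** *If $K\ge2$, some randomized profile achieves learning in probability.*

*Proof.* Since $F_0\ne F_1$, there are a partition $S=B_0\cup B_1$ and numbers $r_0,r_1$ with
$$F_{1-j}(B_j)<r_j<F_j(B_j),\qquad j=0,1.$$
Agents use only the pair $(x_{n-2},x_{n-1})$. The first two agents choose 0, and the rest are divided into blocks.

A *$(1,k)$-block* has $2k$ agents. Each copies her immediate predecessor, with three exceptions:

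- If the first agent sees 00 and her signal is in $B_1$, she chooses 1 with probability $1/k$.
- An agent who sees 10 chooses 1 if her signal is in $B_1$.
- An agent who sees 01 chooses 0, unless she is last in the block.

Entered at 11, the block stays at 11. Entered at 00, it *switches* to 11 exactly when the first agent's randomization succeeds and all $k$ agents in odd positions have signals in $B_1$. This has probability $F_\theta(B_1)^k/k$. Otherwise the block ends at 00. A *$(0,k)$-block* is defined by interchanging 0 and 1 throughout.

Stage $k=1,2,\dots$ consists of $k\lceil r_1^{-k}\rceil$ blocks of type $(1,k)$, followed by $k\lceil r_0^{-k}\rceil$ blocks of type $(0,k)$.

Fix the state $j$ and put $i=1-j$. The probability that the last $(j,k)$-block does not end at $jj$ is at most
$$\bigl(1-F_j(B_j)^k/k\bigr)^{k\lceil r_j^{-k}\rceil}\le\exp\bigl(-(F_j(B_j)/r_j)^k\bigr)\to0.$$
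By the union bound, the probability that some $(i,k)$-block switches is at most
$$\lceil r_i^{-k}\rceil F_j(B_i)^k\le2\bigl(F_j(B_i)/r_i\bigr)^k\to0.$$

Apply the first estimate to stage $k-1$, and the second to stages $k-1$ and $k$. With probability tending to one, every block of stage $k$ is entered at $jj$. In a block entered at $jj$, all agents choose $j$ with probability at least $1-1/k$. Therefore $\mathbb P^j(x_n\ne j)\to0$. ∎

## 5 Conclusions

With bounded likelihood ratios and a finite window, learning requires that arbitrarily late agents sometimes break a unanimous run. When $K\ge2$, a designer can order them to do so with small probability. Inequality (2) shows that agents who discount the future will refuse once errors are rare.

Theorem 1 gives no lower bound on the probability of the incorrect herd. For myopic agents, Chen [4] bounds the error probability below uniformly over agents and equilibria. Our argument does not decide whether such a bound holds for every fixed $K\ge2$ and $\delta\in(0,1)$.
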